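# Statistical and Computational Limits of Learning Product Graphs from Smooth Signals

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multiway data are often modeled as smooth signals on a product of small factor graphs. The main argument for this model is that one signal on a product of two $m$-node graphs should be worth $m$ observations of each factor, and that a fast algorithm should realize this gain. We test both expectations on well-connected weighted factors that have at least $r$ edges of weight about $\kappa$. For Cartesian and strong products, a linear program recovers these edges from $\Theta(1+\log m/(m\kappa^2))$ signals, which is optimal. For Kronecker products, the optimal number is $\Theta(1+\log m/(\kappa^2+r\kappa^4))$. Our main result is that efficient algorithms can lose this gain entirely. Under the standard planted clique conjecture, the polynomial-time sample complexity for Kronecker products is $\Theta(\log m/\kappa^2)$ whenever $r\le m^{1/2-\varepsilon}$ and $\kappa=o(1/\log m)$. In particular, some Kronecker graphs are determined by a bounded number of signals, yet $m^{1/4-\varepsilon}$ of their signals are computationally indistinguishable from white noise.

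## I. Introduction

Graph signal processing treats data as functions on the nodes of a graph. When that graph is unknown, it has to be estimated from the data. For data with two indices, such as sensors and times, a common model takes the graph to be a Kronecker, Cartesian or strong product of two smaller graphs [2].

Lodhi and Bajwa [1] posed the problem of learning the factors of all three products from smooth signals. Their proposal rests on two expectations. The first is statistical: each factor is repeated throughout the product, so $M$ signals should act as $Mm$ observations of it. The second is computational: this gain should be reachable by solving a few small linear programs.

We show that both expectations are correct for Cartesian and strong products, and that both fail for Kronecker products. The statistical gain for a Kronecker product is smaller than $m$, although it can still be polynomial in $m$. The gain available in polynomial time can be only a constant.

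### A. Prior work

The Gaussian model of smooth signals is standard in graph learning [3], [4]. For all three products, [1] states factor errors of order $\sqrt{\log m/(Mm)}$ for an alternating method. The dependence on the error in the other factor is absorbed into the constant.

The closest later results are due to Shi and Mishne. They prove Frobenius-norm consistency of penalized maximum likelihood for Cartesian products [5]. They also analyze an alternating likelihood method for Kronecker products with sparse factors and sufficiently many signals [6]. These guarantees are upper bounds, and they leave open whether the nonconvexity of the Kronecker problem costs samples. We know of no earlier computational lower bound for learning product graphs.

Related models suggest that there should be no such cost. Precision matrices that are Kronecker sums can be estimated by convex programming [7]. When the precision matrix is itself a Kronecker product, the likelihood is geodesically convex and alternating minimization is nearly sample optimal [8]. The Laplacian of a Kronecker graph is a difference of two Kronecker products, and our results show that this changes the answer.

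Planted clique reductions have established gaps for sparse principal components, submatrix detection and other problems [9]–[11]. Our hard instances also resemble the matching of correlated random matrices and graphs. For that problem, [12] gives an algorithm at nonvanishing correlation, and [13] gives hardness results under the low-degree conjecture.

We borrow three tools:

- Rejection kernels, and the use of held-out data to pass from detection to recovery, come from [10], [11].
- The truncated second moment method over matchings comes from work on correlated databases [14], [15].
- Our linear program adapts the CLIME estimator [16].

### B. Our contributions

We determine, up to constant factors, the number of signals needed to recover the edges of weight about $\kappa$. The factors may be dense and their degrees are unknown.

| Product | Unlimited computation | Polynomial time |
|---|---|---|
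| Cartesian, strong | $1+\dfrac{\log m}{m\kappa^2}$ | $1+\dfrac{\log m}{m\kappa^2}$ |
| Kronecker | $1+\dfrac{\log m}{\kappa^2(1+r\kappa^2)}$ | $\dfrac{\log m}{\kappa^2}$ |

The lower bound in the last cell is the main result. It assumes the planted clique conjecture, $r\le m^{1/2-\varepsilon}$ and $\kappa=o(1/\log m)$. All other bounds are unconditional.

The reduction loses no logarithmic factors. For $r=m^\alpha$, even its leading constant becomes sharp as $\alpha\to0$: on the hard instances, efficient algorithms then do no better than one that looks only at row and column sums.

### C. Notation and organization

We write $\|F\|$, $\|F\|_F$, $\|F\|_1$ and $\|F\|_{\max}$ for the spectral, Frobenius, entrywise $\ell_1$ and entrywise maximum norms. The largest absolute row or column sum is $\|F\|_{\rm rc}\ge\|F\|$, and $\langle F,G\rangle=\operatorname{tr}(F^TG)$. We also use
$$\|F\|_\kappa=\max_{i,j}\frac{|F_{ij}|}{\kappa+\delta_{ij}},\qquad J=\frac{\mathbf 1\mathbf 1^T}{m},\qquad \Pi=I-J,\qquad \Pi_n=I-J\otimes J,$$
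where $n=m^2$. For an $n\times n$ matrix $S$ with $m\times m$ blocks $S^{ij}$, let $\Phi_G(S)$ be the $m\times m$ matrix with entries $\langle S^{ij},G\rangle$. Limits are taken as $m\to\infty$, and $m$ is always assumed to be large. The constants $c,C>0$ depend only on the parameter $B$ introduced below. Distances between probability laws are in total variation.

Sec. II formulates the problem and Sec. III presents the linear program. Sec. IV gives the sample complexities, Sec. V gives the computational lower bound, and Sec. VI concludes. The proofs are in the appendices.

## II. Probabilistic Problem Formulation

A factor graph is a symmetric nonnegative $m\times m$ matrix $W_k$ with zero diagonal, for $k=1,2$. Its degree matrix is $D_k=\operatorname{diag}(W_k\mathbf 1)$, with entries $d_{ki}$. The adjacency matrix $W$ of the product and the degree $g(d_{1i},d_{2a})$ of its node $(i,a)$ are as follows.

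| Product | $W$ | $g(u,v)$ |
|---|---|---|
| Kronecker | $W_1\otimes W_2$ | $uv$ |
| Cartesian | $W_1\otimes I+I\otimes W_2$ | $u+v$ |
| Strong | sum of the two above | $uv+u+v$ |

Let $L=D-W$ be the Laplacian of the product. As in [1], we observe independent signals $x_1,\dots,x_M\sim\mathcal N(0,\Sigma)$ with $\Sigma=L^\dagger$. We view $x_l$ as an $m\times m$ matrix $X_l$ whose rows are indexed by the first factor.

**Definition 1.** Fix $B\ge2$. A factor graph $W_k$ belongs to $\mathcal G(m,\kappa,r)$ if the following conditions hold.

1. Its degrees lie in $[1/B,B]$, and $\operatorname{tr}D_k=m$.
2. Apart from a simple eigenvalue $1$, the eigenvalues of $D_k^{-1}W_k$ have modulus at most $1-1/B$.
3. Every weight lies in $[\kappa,B\kappa]$ or in $[0,\kappa/(4B)]$. Edges of the first kind are called *heavy*, and the set $E_k$ of heavy edges has at least $r$ elements.

The trace normalization is that of [1]. The first two conditions parallel the degree and spectral assumptions of [6]. Throughout, we assume
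$$\frac{\log m}{m}\le\kappa\le\kappa_0,\qquad 1\le r\le\frac{m}{32\kappa},$$
where $\kappa_0\le1/16$ is a small constant depending on $B$. For example, an unweighted $d$-regular two-sided expander, scaled by $1/d$, belongs to the class with $\kappa=1/d$ and $r=\lfloor md/32\rfloor$.

An estimator *succeeds* if it outputs $(E_1,E_2)$ with probability $1-o(1)$, uniformly over pairs of factors in the class. It *fails* if it errs with probability at least $1/2$ on some pair. We measure partial recovery by the F-measure $2|\widehat E_k\cap E_k|/(|\widehat E_k|+|E_k|)$.

**Conjecture 1 (planted clique).** Fix $\delta>0$, and let $N\to\infty$ with $K\le N^{1/2-\delta}$. Every sequence of randomized polynomial-time tests has vanishing advantage in distinguishing $G(N,1/2)$ from $G(N,1/2)$ with a clique added on $K$ uniformly random vertices.

As in [11], we ignore finite precision when sampling Gaussian variables and evaluating their densities.

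## III. Product Graph Learning as a Linear Program

The covariance satisfies $L\Sigma=\Pi_n$, and our estimator fits a few contractions of this equation. Let $\widehat D_1,\widehat D_2$ be degree estimates, and let $\widehat D$ be diagonal with entries $g(\hat d_{1i},\hat d_{2a})$. Choose symmetric matrices $V$ and $H$ with $\langle V,H\rangle=1$. The matrix $V$ stands in for the second factor, and $H$ selects the pairs of columns that are compared. Given a sample covariance $\widehat\Sigma$, solve
$$\widehat W_1\in\arg\min_{U\in\mathcal P}\ \max_{G\in\{H,\,H\widehat D_2,\,HV\}}\Big\|\Phi_G\big((\widehat D-U\otimes V)\widehat\Sigma-\Pi_n\big)\Big\|_\kappa. \tag{1}$$
Here $\mathcal P$ consists of the symmetric matrices with zero diagonal, entries in $[0,B^2\kappa]$ and row sums at most $B^2$. Problem (1) is a linear program with $O(m^2)$ variables and constraints. We use three choices of $(V,H)$.

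| Case | $V$ | $H$ |
|---|---|---|
| Cartesian or strong | $I$ | $I/m$ |
| Kronecker, fast | $\widehat D_2$ | $J$ |
| Kronecker, exhaustive | $\widetilde W_2$ | $A/\langle\widetilde W_2,A\rangle$ |

The last choice requires a pilot estimate. Define
$$\mathcal T=\{F:\ \|F\|_{\max}\le1,\ \|F\|_1\le2r,\ \|F\|_{\rm rc}\le\lceil B/\kappa\rceil\},\qquad \rho(S)=\max_{F,G\in\mathcal T}|\langle S,F\otimes G\rangle|.$$
The pilot $(\widetilde W_1,\widetilde W_2)$ is a pair in $\mathcal G(m,\kappa,r)$ whose model covariance $\widetilde\Sigma$ is closest to the sample covariance in the seminorm $\rho$. The matrix $A$ is the $0/1$ adjacency matrix of any $r$ heavy edges of $\widetilde W_2$.

> **Algorithm 1: Learning the factors**
>
> 1. Estimate the degrees from two signals, as in Lemma 2 of Appendix A.
> 2. Split the other signals into two halves. Choose $(V,H)$, using the first half for the pilot if one is needed.
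> 3. Solve (1) with the second half.
> 4. Output the pairs whose weight in $\widehat W_1$ is at least $\|\widehat W_1\|_{\max}/(2B)$.
> 5. Repeat with the transposed signals to estimate $E_2$.

Every step except the computation of the pilot takes polynomial time.

## IV. Sample Complexity of Learning Product Graphs

The two theorems of this section are proved in Appendix B.

### A. Kronecker graphs

**Theorem 1.** *For Kronecker products of factors in $\mathcal G(m,\kappa,r)$:*

*(a) The fast version of Algorithm 1 succeeds if $M\ge C\log m/\kappa^2$.*

*(b) The exhaustive version succeeds if $M\ge C(1+\log m/(r\kappa^4))$.*

*(c) Every estimator fails if $M\le c\log m/(\kappa^2+r\kappa^4)$.*

*Remark 1.* One signal is therefore worth $1+r\kappa^2$ observations of a factor. In particular, the rate stated for Kronecker graphs in [1, Theorem 1] cannot hold uniformly over this class. For fixed $\kappa$ and $r=1$, it would give exact recovery from one signal, whereas (c) requires $\Omega(\log m)$ signals.

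### B. Cartesian and strong graphs

**Theorem 2.** *For Cartesian or strong products of factors in $\mathcal G(m,\kappa,r)$, Algorithm 1 succeeds in polynomial time if $M\ge C(1+\log m/(m\kappa^2))$. Every estimator fails if $M\le c\log m/(m\kappa^2)$.*

*Remark 2.* Both of these products contain the term $W_1\otimes I$, in which the first factor is paired with a known matrix. In a Kronecker product, $W_1$ is paired only with $W_2$, and the degrees reveal just one eigenvector of the normalized $W_2$. The next section shows that this difference is a computational obstruction.

## V. Computational Complexity of Learning Kronecker Graphs

### A. The lower bound

The hard factors consist of heavy edges on a nearly uniform background. Let $A$ be a $0/1$ adjacency matrix with maximum degree at most $1/(4\kappa)$. Define
$$\mathsf W(A)=\kappa A+a\mathbf 1^T+\mathbf 1a^T-2\operatorname{diag}(a),\qquad a=\frac{(1-\zeta)\mathbf 1-\kappa A\mathbf 1}{m-2},\qquad \zeta=\frac{m-\kappa\mathbf 1^TA\mathbf 1}{2m-2}.$$
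Then $\mathbf 1^Ta=\zeta$ and $0\le a_i\le1/(m-2)$. The matrix $\mathsf W(A)$ has zero diagonal and unit row sums, and
$$\mathsf W(A)-J=\Pi\big(\kappa A-2\operatorname{diag}(a)\big)\Pi,\qquad \|\mathsf W(A)-J\|\le\tfrac12. \tag{2}$$
Hence $\mathsf W(A)\in\mathcal G(m,\kappa,r)$ if $A$ has at least $r$ edges, and its heavy edges are exactly those of $A$. Let $\mathcal M$ be the set of graphs $\mathsf W(A)$ for which $A$ is a matching with between $r$ and $2r$ edges.

**Theorem 3 (main theorem).** *Assume Conjecture 1. Fix $\alpha\in(0,1/2)$ and $0<\lambda<4(\sqrt{1-\alpha}-\sqrt\alpha)^2$. Suppose that*
$$r=\lceil m^\alpha\rceil,\qquad \kappa\ge r^{-1/2},\qquad \kappa\log m\to0,\qquad M\le\frac{\lambda\log m}{\kappa^2}.$$
*There is a distribution on pairs of factors in $\mathcal M$ such that, given $M$ signals on their Kronecker product:*

*(a) Every polynomial-time test has vanishing advantage in distinguishing the signals from independent draws of centered white noise $\mathcal N(0,\Pi_n)$.*

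*(b) Every polynomial-time estimator of $E_1$ or $E_2$ has expected F-measure $o(1)$.*

The proof is in Appendix C.

**Corollary 1.** *Assume Conjecture 1. If $r\le m^\alpha$ for a fixed $\alpha\in(0,1/2)$ and $\kappa\log m\to0$, then the polynomial-time sample complexity for Kronecker products over $\mathcal G(m,\kappa,r)$ is $\Theta(\log m/\kappa^2)$, with constants depending on $B$ and $\alpha$.*

The upper bound is Theorem 1(a). If $\kappa\ge m^{-\alpha/2}$, the lower bound follows from Theorem 3, because the class grows as $r$ decreases. Otherwise $r\kappa^2\le1$, and it follows from Theorem 1(c).

*Remark 3.* Take $r=\lceil m^\alpha\rceil$ and $\kappa^4=\log m/r$. A bounded number of signals then determines the heavy edges, by Theorem 1(b). Polynomial-time algorithms need $\Omega(\sqrt{r\log m})$ signals, which exceeds $m^{1/4-\varepsilon}$ for $\alpha$ close to $1/2$. For the Cartesian or strong product of the same factors, a bounded number of signals suffices in polynomial time.

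### B. The reduction

We assign a candidate edge of a factor to each vertex in one of two parts of a planted clique instance. Adjacency between two vertices is converted into a weak correlation on the product of their candidate edges. The candidates assigned to clique vertices then play the role of heavy edges.

The main obstacle is specific to Laplacians. For factors in $\mathcal M$, the normalized row sums of a signal form a smooth signal on the first factor. Across $M$ signals they carry $\Theta(\log m)$ nats about each heavy edge at the threshold, and the reduction has to produce this information without knowing the clique.

We therefore correlate the row sums on *every* candidate edge, and prove that the false candidates are statistically invisible. Candidates also have inflated variances. We hide these by a compensating change in the law of the remaining rows.

The algorithm uses a randomized map $\mathsf R_G$, constructed in Lemma 5. Up to negligible error, it sends the bit $1$ to $\mathcal N(0,(I-G)^{-1})$ and a fair bit to $\mathcal N(0,I)$. Let $\Omega=\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$ and
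$$\mathsf X(Z,y_1,y_2)=\Pi Z\Pi+m^{-1/2}\big(\Pi y_1\mathbf 1^T+\mathbf 1y_2^T\Pi\big). \tag{3}$$

> **Algorithm 2: From planted clique to smooth signals**
>
> **Input:** A graph whose vertices are split into fixed parts $\mathcal V_1,\mathcal V_2,\mathcal V_3$ of size $N=o(m)$.
>
> 1. Independently for $k=1,2$, build $Y_k\in\mathbb R^{m\times M}$.
>    - Put each of the $m$ rows in a set $\mathcal U_k$ independently with probability $1/2$. If $|\mathcal U_k|<m/3$, stop and output zeros.
>    - Assign uniformly random disjoint pairs $e_v\subset\mathcal U_k$ to the vertices $v\in\mathcal V_k$.
>    - On the two rows of each $e_v$, draw the $M$ columns independently from $\mathcal N(0,(I-\kappa\Omega)^{-1})$.
>    - Draw each other row in $\mathcal U_k$ from $\mathcal N(0,(1-\kappa^2)^{-1}I_M)$. Draw each row outside $\mathcal U_k$ as $\mathsf R_{\kappa^2I_M}(0)$.
> 2. Build $Z_1,\dots,Z_M\in\mathbb R^{m\times m}$. For each $(v,w)\in\mathcal V_1\times\mathcal V_2$, fill the $4M$ entries in positions $e_v\times e_w$ with $\mathsf R_G(1\{v\sim w\})$, where $G=\kappa^2I_M\otimes\Omega\otimes\Omega$. Fill all other entries with independent standard Gaussians.
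>
> **Output:** $X_l=\mathsf X(Z_l,y_{1l},y_{2l})$ for $l=1,\dots,M$, where $y_{kl}$ is column $l$ of $Y_k$.

The part $\mathcal V_3$ is held out for the proof of Theorem 3(b).

### C. Sharpness of the constant

**Theorem 4.** *Let $\alpha,r,\kappa$ be as in Theorem 3, and let $M=\lceil\lambda\log m/\kappa^2\rceil$ for a fixed $\lambda>(2+\sqrt{2\alpha})^2$. For every pair of factors in $\mathcal M$, a polynomial-time algorithm recovers $(E_1,E_2)$ with probability $1-o(1)$ from the row and column sums of the signals alone.*

The proof is in Appendix D. The constants in Theorems 3 and 4 both tend to $4$ as $\alpha\to0$. For small $\alpha$, access to the full signals therefore saves an efficient algorithm only an $O(\sqrt\alpha)$ fraction of the samples used in Theorem 4.

## VI. Conclusion

We determined the sample complexity of learning each of the three standard products of two well-connected factors of equal size. For Cartesian and strong products, a linear program attains the full gain. For Kronecker products, under the planted clique conjecture, a polynomial statistical gain can be unavailable to every efficient algorithm, including alternating minimization from any efficiently computed starting point.

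The hardness result concerns weighted factors with fewer than $\sqrt m$ heavy edges. It does not settle the case of unweighted $d$-regular expanders. For these, Theorem 1 gives $O(1+d^3\log m/m)$ signals with unlimited computation and $O(d^2\log m)$ signals in polynomial time.

## Appendix A: Analysis of the Linear Program

We use two standard facts.

**(F1) Hanson–Wright inequality [17].** Let $\widehat\Sigma$ be the sample covariance of $M$ independent draws from $\mathcal N(0,\Sigma)$, with $\|\Sigma\|\le C$. For a fixed matrix $Q$, with probability at least $1-2e^{-t}$,
$$|\langle\widehat\Sigma-\Sigma,Q\rangle|\le C\big(\|Q\|_F\sqrt{t/M}+\|Q\|\,t/M\big).$$

**(F2)** If two precision matrices $\Theta,\Theta'$ have the same kernel and nonzero eigenvalues in $[c,C]$, the Kullback–Leibler divergence between $\mathcal N(0,\Theta^\dagger)$ and $\mathcal N(0,\Theta'^\dagger)$ is at most $C\|\Theta-\Theta'\|_F^2$.

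Define the norm $\nu(F)=\|F\|_{\rm rc}+\|F\|_\kappa$ and its dual $\nu^*(G)=\max_{\nu(R)\le1}|\langle R,G\rangle|$. Both are invariant under transposition. Since
$$|(UF)_{ij}|\le\|F\|_\kappa\big(\kappa\|U\|_{\rm rc}+|U_{ij}|\big),$$
we have
$$\|UF\|_\kappa\le\nu(U)\|F\|_\kappa,\qquad \nu(UF)\le\nu(U)\nu(F),\qquad \nu^*(UF)\le\nu(U)\nu^*(F). \tag{4}$$
The same bounds hold for $FU$. Factors in the class satisfy $\nu(W_k)\le C$. For symmetric $V$,
$$\Phi_G((U\otimes V)S)=U\,\Phi_{VG}(S),\qquad \Phi_G(S(U\otimes V))=\Phi_{GV}(S)\,U. \tag{5}$$

**Lemma 1.** *For each of the three products, $L$ has kernel spanned by $\mathbf 1$ and nonzero eigenvalues in $[c,C]$. Moreover, $\nu(\Sigma^{ij})\le C(\kappa+\delta_{ij})$. Consequently,*
$$\|\Phi_G(\Sigma)\|_\kappa\le C\nu^*(G)\ \text{ for every }G,\qquad \Sigma_{vv}=1/D_{vv}+O(\kappa)\ \text{ for every node }v.$$

*Proof.* The normalized adjacency eigenvalues of a Kronecker product are products of those of its factors. The Laplacian eigenvalues of a Cartesian product are sums of those of its factors. The strong Laplacian is the sum of the other two. Together with the degree bounds, these facts give the first assertion.

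*Step 1: one factor.* Add loops $\Gamma=0$, $I$ or $2BI-D_k$ to the factor in the Kronecker, strong or Cartesian case, respectively. Put $W^\circ=W_k+\Gamma$ and $D^\circ=D_k+\Gamma$, and define
$$P_k=(D^\circ)^{-1}W^\circ,\qquad K_t=P_k^t(D^\circ)^{-1},\qquad K_\infty=\frac{\mathbf 1\mathbf 1^T}{\operatorname{tr}D^\circ},\qquad \bar K_t=K_t-K_\infty.$$
The matrix $K_t$ is symmetric and nonnegative, with row sums at most $B$.

Let $T=(D^\circ)^{-1/2}W^\circ(D^\circ)^{-1/2}-zz^T$, where $z$ is the unit vector proportional to $(D^\circ)^{1/2}\mathbf 1$. For $t\ge1$ we have $\bar K_t=(D^\circ)^{-1/2}T^t(D^\circ)^{-1/2}$. The matrix $D^\circ-W^\circ$ has second smallest eigenvalue at least $B^{-2}$. Also $D^\circ+W^\circ\succeq B^{-2}I$ and $D^\circ\preceq2BI$. Hence $\|T\|\le\theta:=1-1/(2B^3)$.

Write $T=\Lambda+R$ with $\Lambda=\Gamma(D^\circ)^{-1}$, which is diagonal and has norm at most $\theta$. The entries of $R$ are $O(\kappa)$ and its absolute row sums are $O(1)$, so its rows have squared length $O(\kappa)$. Expanding according to the first and last occurrence of $R$ gives
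$$T^t=\Lambda^t+\sum_{a+b=t-1}\Lambda^aR\Lambda^b+\sum_{a+h+b=t-2}\Lambda^aRT^hR\Lambda^b.$$
By Cauchy–Schwarz, the entries of $RT^hR$ are $O(\kappa\theta^h)$. Thus $\|\bar K_t\|_\kappa\le C(t+1)^2\theta^t$, and this bound is immediate for $t=0$. Since $\|\bar K_t\|_{\rm rc}\le\min(C,2m\|\bar K_t\|_\kappa)$, we obtain
$$\nu(K_t)\le C,\qquad \sum_t\|\bar K_t\|_\kappa\le C,\qquad \sum_t\nu(\bar K_t)\le C\log m. \tag{6}$$

*Step 2: the product.* Write $L=\mathcal D(I-P)$. For Kronecker and strong products, take $\mathcal D=D_1^\circ\otimes D_2^\circ$ and $P=P_1\otimes P_2$. For Cartesian products, take $\mathcal D=4BI$ and $P=(P_1\otimes I+I\otimes P_2)/2$. Set
$$S=\sum_{t\ge0}\big(P^t\mathcal D^{-1}-\mathbf 1\mathbf 1^T/\operatorname{tr}\mathcal D\big).$$
Telescoping gives $LS\Pi_n=\Pi_n$, so $\Sigma=\Pi_nS\Pi_n$. Expanding the powers of $P$ gives
$$S=\sum_{s,t}p_{st}\,\bar K_s^{(1)}\otimes K_t^{(2)}+K_\infty^{(1)}\otimes\sum_{s,t}p_{st}\,\bar K_t^{(2)}.$$
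Here $p_{st}=\delta_{st}$ for Kronecker and strong products, and $p_{st}=B2^{-s-t}\binom{s+t}{s}$ for Cartesian products. The row and column sums of $(p_{st})$ are at most $2B$.

By (6) and $\kappa\ge\log m/m$, we get $\nu(S^{ij})\le C(\kappa+\delta_{ij})$ and $\|S\|_{\rm rc}\le C\log m$. The entries of $\Sigma-S$ are therefore $O(\log m/m^2)$, so each of its blocks has $\nu$-norm $O(\kappa)$. This proves the block bound, and the bound on $\Phi_G(\Sigma)$ follows by duality.

In particular, all off-diagonal entries of $\Sigma$ are $O(\kappa)$. The diagonal of $L\Sigma=\Pi_n$ then gives $D_{vv}\Sigma_{vv}=1+O(\kappa)$. ∎

From now on, $\epsilon>0$ is a small constant and $\kappa_0\le\epsilon$. The constants $C$ do not depend on $\epsilon$.

**Lemma 2.** *From two signals one can compute, in polynomial time, diagonal matrices that satisfy $\operatorname{tr}\widehat D_k=m$ and $\|\widehat D_k-D_k\|\le C\epsilon$ with probability $1-o(1)$.*

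*Proof.* Let $\psi(u)=m^{-1}\sum_a1/g(u,d_{2a})$, so that $\psi'\le-c$ on $[1/B,B]$. By Lemma 1 and (F1), the mean square of row $i$ of the first signal is $\psi(d_{1i})+O(\epsilon)$, simultaneously for all $i$. Sort these mean squares into bins of width $\epsilon$, and let $\mathcal I$ be the set of rows in the fullest bin. Then $|\mathcal I|\ge c\epsilon m$, and the degrees of these rows lie within $C\epsilon$ of a common value $u\in[1/B,B]$.

Let $1/h_a$ be the mean square of column $a$ of the second signal over the rows in $\mathcal I$. By (F1) again, $h_a=g(u,d_{2a})+O(\epsilon)$ for all $a$. The function $g$ is affine in each argument and the $d_{2a}$ have average $1$. Hence the average $\bar h$ of the $h_a$ is $g(u,1)+O(\epsilon)$.

Solve $g(\hat u,1)=\bar h$, and then solve $g(\hat u,\hat d_{2a})=h_a$. The slopes of these equations are bounded below, so the errors are $O(\epsilon)$. The $\hat d_{2a}$ have average exactly $1$. Transposing the signals gives $\widehat D_1$. ∎

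**Lemma 3.** *Let the degree estimates satisfy the conclusion of Lemma 2. Let $V,H$ be symmetric, with $\langle V,H\rangle=1$ and $\nu(V)+\nu^*(H)\le C$. Suppose that, for some $\omega\in[1/(2B),B]$ and symmetric $U_0,V_0$,*
$$W-\omega W_1\otimes V=U_0\otimes V_0,\qquad \nu(U_0)\,\nu^*(V_0H)\le C\epsilon.$$
*Let $\widehat\Sigma$ be formed from $M'$ signals that are independent of these choices, where*
$$\|H\|_F\sqrt{\log m/M'}+\|H\|\log m/M'\le C\epsilon\kappa. \tag{7}$$
*Then, with probability $1-o(1)$, every solution of (1) satisfies $\|\widehat W_1-\omega W_1\|_{\max}\le C\epsilon\kappa$. For small enough $\epsilon$, step 4 of Algorithm 1 then returns $E_1$.*

*Proof.* Put $L'=\widehat D-\omega W_1\otimes V$ and $\Xi=L'-L$. The matrix $\widehat D-D$ is a sum of at most four Kronecker products of diagonal matrices, each product having norm $O(\epsilon)$. Hence
$$\Xi=\sum_pU_p\otimes V_p,\qquad \sum_p\nu(U_p)\,\nu^*(V_pH)\le C\epsilon. \tag{8}$$

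Consider the nine matrices $G'=V''HV'$ with $V',V''\in\{I,\widehat D_2,V\}$. Apply (F1) with $t=3\log m$ to each entry of $\Phi_{G'}(\widehat\Sigma-\Sigma)$. By (7), with probability $1-o(1)$, all nine matrices satisfy $\|\Phi_{G'}(\widehat\Sigma-\Sigma)\|_\kappa\le C\epsilon$.

We can write $\widehat D=\Gamma_1\otimes I+\Gamma_2\otimes\widehat D_2$ with bounded diagonal $\Gamma_1,\Gamma_2$. By (4) and (5), replacing $\widehat\Sigma$ with $\Sigma$ therefore changes the objective in (1) by at most $C\epsilon$, uniformly on $\mathcal P$.

At the feasible point $\omega W_1$, the population residual is $L'\Sigma-\Pi_n=\Xi\Sigma$. By (4), (5), (8) and Lemma 1, the population objective there is at most $C\epsilon$. A bound of the same form then holds at $\widehat W_1$.

Let $\Delta=\widehat W_1-\omega W_1$ and $S=(\Delta\otimes V)\Sigma$. Subtracting the two residuals gives $\|\Phi_G(S)\|_\kappa\le C\epsilon$ for the three matrices $G$ in (1). By (4) and (5), it follows that $\|\Phi_H(SL')\|_\kappa\le C\epsilon$.

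Now $SL=\Delta\otimes V-\Delta J\otimes VJ$. Applying $\Phi_H$ and using $L=L'-\Xi$ gives
$$\Delta=\Phi_H(SL')-\sum_p\Delta\,\Phi_{VHV_p}(\Sigma)\,U_p+\langle VJ,H\rangle\,\Delta J.$$
We have $\nu(\Delta)\le C$ and $\nu^*(HV_p)=\nu^*(V_pH)$, so the sum has $\kappa$-norm at most $C\epsilon$. Also $|\langle VJ,H\rangle|\le C$ and $\|\Delta J\|_\kappa\le C/(m\kappa)=o(1)$. Thus $\|\Delta\|_\kappa\le C\epsilon$. Since $\Delta$ has zero diagonal, this proves the error bound.

Finally, let $w=\omega\|W_1\|_{\max}\ge\kappa/(2B)$. In $\omega W_1$, heavy weights are at least $w/B$ and all other weights are at most $w/(4B)$. For small $\epsilon$ the error is at most $w/(10B)$. The threshold in step 4 then lies in $[0.45,0.55]\,w/B$ and separates the two groups. ∎

## Appendix B: Proofs of Theorems 1 and 2

For the upper bounds, we verify the hypotheses of Lemma 3. Each half of the sample has $M'=\lfloor(M-2)/2\rfloor$ signals.

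**Cartesian and strong products.** Take $\omega=1$ and $V_0=W_2$, with $U_0=I$ for the Cartesian product and $U_0=I+W_1$ for the strong product. If $\nu(R)\le1$, then $\|R\|_1\le m$. Hence $\nu^*(I/m)\le1$ and $\nu^*(W_2/m)\le B\kappa\le B\epsilon$. Condition (7) holds if $M'\ge\log m/(\epsilon^2m\kappa^2)$.

**Theorem 1(a).** Take $\omega=1$, $U_0=W_1$ and $V_0=W_2-\widehat D_2$. We have $\langle\widehat D_2,J\rangle=1$ and $\nu^*(J)\le1$. Since $V_0J=(D_2-\widehat D_2)J$, we also have $\nu^*(V_0J)\le C\epsilon$. Condition (7) holds if $M'\ge\log m/(\epsilon^2\kappa^2)$.

**Theorem 1(b).** Let $M'\ge\log m/(\epsilon^2r\kappa^4)$, and let $\widehat\Sigma_0$ be the sample covariance used for the pilot.

Within each orthant, $\mathcal T$ is a network flow polytope with integer capacities. Its extreme points therefore have entries in $\{0,\pm1\}$, with at most $2r$ nonzero entries. There are at most $(2m^2+1)^{2r}$ such points. The maximum defining $\rho$ is attained at extreme points, so (F1) with $t=13r\log m$ and a union bound give
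$$\rho(\widehat\Sigma_0-\Sigma)\le C\Big(r\sqrt{\frac{r\log m}{M'}}+\frac{r\log m}{\kappa^2M'}\Big)\le C\epsilon\kappa^2r^2$$
with probability $1-o(1)$. By the definition of the pilot, $\rho(\widetilde\Sigma-\Sigma)$ is at most twice this bound.

The set $\mathcal T$ is preserved by multiplication on either side by any $R$ with $\|R\|_{\rm rc}\le1$. Let $\widetilde L$ be the Laplacian of the pilot. Both $L$ and $\widetilde L$ are differences of two Kronecker products whose factors have rc-norm at most $B$. The identity $\widetilde L-L=\widetilde L(\Sigma-\widetilde\Sigma)L$ therefore gives
$$\rho(\widetilde L-L)\le4B^4\rho(\widetilde\Sigma-\Sigma)\le C\epsilon\kappa^2r^2.$$

A node meets at most $B/\kappa$ heavy edges, so the adjacency matrix of any $r$ heavy edges of a factor belongs to $\mathcal T$. Let $F$ be such a matrix for $W_1$, and put $\omega=\langle\widetilde W_1,F\rangle/\langle W_1,F\rangle\le B$. Since $F$ has zero diagonal and $\langle W_1,F\rangle\ge2\kappa r$, the last display yields
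$$|\langle W_2-\omega\widetilde W_2,G\rangle|\le C\epsilon\kappa r\qquad\text{for all }G\in\mathcal T. \tag{9}$$
Taking $G$ to be the adjacency matrix of $r$ heavy edges of $W_2$ shows that $\omega\ge1/(2B)$ for small $\epsilon$.

Now take $U_0=W_1$ and $V_0=W_2-\omega\widetilde W_2$. Since $\langle\widetilde W_2,A\rangle\ge2\kappa r$, we have
$$\nu^*(H)\le1,\qquad \|H\|_F\le\frac1{\kappa\sqrt{2r}},\qquad \|H\|\le\frac{B}{2\kappa^2r}.$$
Thus (7) holds. If $\nu(R)\le1$, then $RA\in\mathcal T$, and (9) gives
$$|\langle R,V_0H\rangle|=\frac{|\langle RA,V_0\rangle|}{\langle\widetilde W_2,A\rangle}\le C\epsilon.$$
Hence $\nu^*(V_0H)\le C\epsilon$, and Lemma 3 applies.

**Lower bounds.** Choose a graph $A$ with $r$ edges and maximum degree at most $1/(8\kappa)$. A subgraph of a circulant graph of degree $2\lfloor1/(16\kappa)\rfloor$ will do. Fix $W_2=\mathsf W(A)$, and let $W_1$ range over the graphs $\mathsf W(A+e)$ for $m$ distinct non-edges $e$.

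Adding an edge changes the vector $a$ by $O(\kappa/m)$ in Euclidean norm. Any two choices of $W_1$ thus differ by $O(\kappa)$ in Frobenius norm, and they have the same degrees. Also $\|W_2\|_F^2\le C(1+r\kappa^2)$ and $\|I+W_2\|_F^2\le4m$.

By (F2), the pairwise divergences between the laws of $M$ signals are at most $CM\kappa^2(1+r\kappa^2)$ for Kronecker products. They are at most $CM\kappa^2m$ for the other two products. Fano's inequality over the $m$ hypotheses gives both lower bounds. ∎

## Appendix C: Proof of Theorem 3

Put $\gamma=\lambda/2$. The hypothesis on $\lambda$ allows us to choose $\beta\in(2\alpha,1)$ with
$$\sqrt\gamma<\sqrt{2-\beta}-\sqrt\beta. \tag{10}$$
Set $N=\lceil m^\beta\rceil$. We first prove three lemmas.

**Lemma 4.** *Let $A_1,A_2$ be matchings with between $r$ and $2r$ edges, and let $M=O(\log m/\kappa^2)$. Draw independently*
$$\operatorname{vec}Z\sim\mathcal N\big(0,(I-\kappa^2A_1\otimes A_2)^{-1}\big),\qquad y_k\sim\mathcal N\big(0,(I-\kappa A_k)^{-1}\big). \tag{11}$$
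*Then the law of $M$ independent copies of $\mathsf X(Z,y_1,y_2)$ is within $o(1)$ of the law of $M$ signals on $\mathsf W(A_1)\otimes\mathsf W(A_2)$, uniformly in the matchings.*

*Proof.* Put $F_k=\mathsf W(A_k)-J$. The Laplacian $I-(J+F_1)\otimes(J+F_2)$ preserves the ranges of $\Pi\otimes\Pi$, $\Pi\otimes J$ and $J\otimes\Pi$. It acts on them as $I-F_1\otimes F_2$, $(I-F_1)\otimes I$ and $I\otimes(I-F_2)$, respectively. These ranges contain the three terms of (3). Consequently, if $\kappa A_k$ is replaced by $F_k$ in (11), then (3) has exactly the law $\mathcal N(0,L^\dagger)$.

By (2) and $\kappa^2r\ge1$,
$$\|F_k-\kappa A_k\|_F\le2\kappa\|A_kJ\|_F+\frac{2\sqrt m}{m-2}\le C\kappa\sqrt{r/m}.$$
Both $F_k$ and $\kappa A_k$ have Frobenius norm $O(\kappa\sqrt r)$, so
$$\|F_1\otimes F_2-\kappa^2A_1\otimes A_2\|_F^2\le C\kappa^4r^2/m.$$
By (F2), the replacement has total divergence $O(M\kappa^4r^2/m)=O(r^2\log m/m)=o(1)$. Pinsker's inequality completes the proof. ∎

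The next lemma is a rejection kernel in the sense of [11].

**Lemma 5.** *Let $G$ be symmetric, with $\|G\|\le\kappa^2$ and $\|G\|_F^2\le16\kappa^2\log m$. There is a polynomial-time randomized map $\mathsf R_G$ with the following properties. The law of $\mathsf R_G(1)$ is within $O(m^{-3})$ of $P=\mathcal N(0,(I-G)^{-1})$. On a fair bit, its output law is within $O(m^{-3})$ of $Q=\mathcal N(0,I)$.*

*Proof.* We have $\log(dP/dQ)(z)=\frac12z^TGz+\frac12\log\det(I-G)$. Its mean under $P$ is $o(1)$, by (F2). Applying (F1) with one sample and $t=1/\kappa$, and using $\kappa\log m\to0$, gives
$$\delta:=P(dP/dQ>2)\le2e^{-1/\kappa}=O(m^{-3}).$$

Let $\phi=\min(1,\frac12dP/dQ)$ and $p=\mathbb E_Q\phi\in[(1-\delta)/2,1/2]$. Define $P_1=\phi Q/p$ and $P_0=(1-\phi)Q/(1-p)$. Both $P_1$ and $P$ dominate the measure $2\phi Q$, whose mass is at least $1-\delta$. They are therefore within $\delta$ of each other. Since $Q=pP_1+(1-p)P_0$, the equal mixture of $P_0$ and $P_1$ is within $\delta/2$ of $Q$.

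On input $b$, sample $P_b$ by rejection from $Q$. Each trial is accepted with probability at least $1/3$, so stopping after $m$ trials adds an error of at most $(2/3)^m$. ∎

Both matrices $G$ in Algorithm 2 satisfy these hypotheses, because $\lambda<4$. The next lemma shows that the false candidates are invisible.

**Lemma 6.** *Let $b\ge m/4$ and $N'\le N$. Let $Q$ be the law of a $b\times M$ standard Gaussian matrix. For a matching $\pi$ of $N'$ pairs of rows, let $P_\pi$ be the Gaussian law with unit variances in which matched rows have correlation $\kappa$ within each column and all other correlations vanish. For uniformly random $\pi$, the mixture $\mathbb E_\pi P_\pi$ is within $o(1)$ of $Q$.*

*Proof.* Let $\ell(y,y')$ be the likelihood ratio of one correlated pair of rows. Its integral in either argument against the standard Gaussian law is $1$.

*Truncation.* Under the correlated law, diagonalizing each $2\times2$ covariance gives
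$$\log\ell=-\frac M2\log(1-\kappa^2)+\frac\kappa2\sum_{l=1}^M(\xi_l^2-\xi_l'^2),$$
with independent standard Gaussians $\xi_l,\xi'_l$. For fixed $t>0$, it follows that
$$\mathbb E\,\ell^t=(1-\kappa^2)^{-tM/2}(1-t^2\kappa^2)^{-M/2}\le m^{\gamma t(1+t)+o(1)}.$$
By (10), we can choose $h$ with $\gamma+2\sqrt{\gamma\beta}<h<2-2\beta$. Put $\tau=m^h$. Markov's inequality with $t=\sqrt{\beta/\gamma}$ shows that, under the correlated law,
$$\mathbb P(\ell>\tau)\le m^{\beta-t(h-\gamma)+o(1)}=o(1/N).$$

Define $f_\pi=\prod_{e\in\pi}\ell_e1\{\ell_e\le\tau\}$ and $f=\mathbb E_\pi f_\pi$. The function $f$ is at most the likelihood ratio of the mixture, and $\mathbb E_Qf=1-o(1)$.

*Second moment.* For two matchings $\pi,\pi'$, the expectation $\mathbb E_Qf_\pi f_{\pi'}$ factors over the components of the multigraph $\pi\cup\pi'$. These components are paths and cycles, where a common pair counts as a cycle of length two.

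A path contributes at most $1$: drop the truncations and integrate from one end. A cycle contributes at most $\tau$: bound one factor by $\tau$, which leaves a path. Therefore
$$\mathbb E_Qf^2\le\mathbb E_{\pi,\pi'}\,\tau^{\#\text{cycles}}.$$

Fix $\pi$ and reveal the pairs of $\pi'$ one at a time. Each new pair is uniform among at least $\binom{b-2N}{2}$ possibilities. It closes a cycle only if it joins the two ends of a current path whose end edges belong to $\pi$. There are at most $N$ such paths. Hence
$$\mathbb E_Qf^2\le\Big(1+\frac{\tau N}{\binom{b-2N}{2}}\Big)^N\le\exp\big(C\tau N^2/m^2\big)=1+o(1).$$
Thus $\mathbb E_Q|f-1|\to0$. The truncated part of the likelihood ratio has mass $o(1)$, which proves the lemma. ∎

**The law of the output.** Apply Algorithm 2 to $G(3N,1/2)$, with or without a planted clique $\mathcal K$ of size $4r$. In the null case, set $\mathcal K=\emptyset$. Since $\beta>2\alpha$, these parameters fall under Conjecture 1. Since $M\le4r\log m$, the running time is polynomial in $m$ and hence in $N$.

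In the planted case, the numbers $r_k=|\mathcal K\cap\mathcal V_k|$ are hypergeometric with mean $4r/3$. All three lie in $[r,2r]$ with probability $1-o(1)$. We define the distribution in the theorem as follows: draw $(r_1,r_2)$ conditionally on this event, draw independent uniform matchings of these sizes, and apply $\mathsf W$.

Condition on a clique satisfying this event, or on $\mathcal K=\emptyset$. Let $A_k=\{e_v:v\in\mathcal K\cap\mathcal V_k\}$. The probability that the algorithm stops early is $o(1)$.

*The matrices $Z_l$.* Given step 1, the input bits used in step 2 are independent. They equal $1$ on pairs of clique vertices and are fair elsewhere. The blocks that they fill are disjoint. By Lemma 5, the matrices $Z_l$ are jointly within $O(N^2m^{-3})$ of independent draws from the law in (11). That law depends on step 1 only through $(A_1,A_2)$.

*The matrices $Y_k$.* It remains to identify the law of $(A_k,Y_k)$. We modify this law three times, each time by $o(1)$.

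1. Given $(\mathcal U_k,A_k)$, the false candidates form a uniform matching on the other rows of $\mathcal U_k$. There are at least $m/4$ such rows, and their entries all have variance $(1-\kappa^2)^{-1}$. By Lemma 6, after rescaling, we may replace them with independent $\mathcal N(0,(1-\kappa^2)^{-1}I_M)$ rows.

2. We now generate $(\mathcal U_k,A_k)$ in the opposite order. First draw a uniform matching $A_k$ and put its rows in $\mathcal U_k$. Then add each other row with probability $1/2$. Given $|\mathcal U_k|$, both procedures yield the uniform law on the possible pairs $(\mathcal U_k,A_k)$. The cost is therefore the distance between $\operatorname{Bin}(m,1/2)$ and $2r_k+\operatorname{Bin}(m-2r_k,1/2)$. Both laws arise by adding an independent shift in $[0,2r_k]$ to $\operatorname{Bin}(m-2r_k,1/2)$. A unit shift of this unimodal law costs $O(m^{-1/2})$, so the total cost is $O(r/\sqrt m)=o(1)$.

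3. Given $A_k$, the unmatched rows are now independent. Each is an equal mixture of $\mathcal N(0,(1-\kappa^2)^{-1}I_M)$ and the law of $\mathsf R_{\kappa^2I_M}(0)$. By Lemma 5, we may replace all of them with standard Gaussian rows at total cost $O(m^{-2})$.

After these changes, $A_1$ and $A_2$ are independent uniform matchings. Given them, the triples $(Z_l,y_{1l},y_{2l})$ are independent draws from (11).

In the planted case, Lemma 4 now shows that the joint law of $(A_1,A_2,X_1,\dots,X_M)$ is within $o(1)$ of the law in the theorem. In the null case the matchings are empty, and (3) has covariance $\Pi\otimes\Pi+\Pi\otimes J+J\otimes\Pi=\Pi_n$. A test violating (a) would therefore violate Conjecture 1.

**Recovery.** Suppose that a polynomial-time estimator $\widehat E_1$ has expected F-measure at least $\eta>0$ for infinitely many $m$. Apply it to the output of Algorithm 2, and set $\mathcal S=\{v\in\mathcal V_1:e_v\in\widehat E_1\}$. Declare that the input contains a planted clique if some vertex of $\mathcal V_3$ has at least
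$$\frac{|\mathcal S|}{2}+\frac{\eta}{16}(|\mathcal S|+r)$$
neighbors in $\mathcal S$.

Given $\mathcal K$, the edges between $\mathcal V_1$ and $\mathcal V_3$ are independent of $\mathcal S$. In the null case, Hoeffding's inequality bounds the probability of acceptance by $N\exp(-\eta^2r/128)=o(1)$.

In the planted case, the F-measure is at least $\eta/2$ with probability at least $\eta/2-o(1)$. On this event,
$$|\mathcal S\cap\mathcal K|=|\widehat E_1\cap A_1|\ge\frac\eta4(|\mathcal S|+r).$$
A clique vertex in $\mathcal V_3$ then has, in conditional expectation, at least $|\mathcal S|/2+\eta(|\mathcal S|+r)/8$ neighbors in $\mathcal S$. By Hoeffding's inequality, it passes the threshold with probability $1-o(1)$.

The test has advantage at least $\eta/2-o(1)$, which contradicts Conjecture 1. The argument for $E_2$ is symmetric. ∎

## Appendix D: Proof of Theorem 4

Let $W_k=\mathsf W(A_k)$, and put $y_l=(X_l\mathbf 1+\xi_l\mathbf 1)/\sqrt m$ with independent standard Gaussians $\xi_l$. By the proof of Lemma 4, the $y_l$ are independent with law $\mathcal N(0,(I-F_1)^{-1})$. At a cost of $o(1)$, we may replace this law with $\mathcal N(0,(I-\kappa A_1)^{-1})$.

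Two distinct coordinates $u,v$ then have variances $s_1,s_2=1+o(1)$. Their covariance $\varrho$ is $(1+o(1))\kappa$ on a heavy edge and $0$ otherwise. For $t=O(\kappa)$,
$$\mathbb E\,e^{tuv}=\big(1-2t\varrho-t^2(s_1s_2-\varrho^2)\big)^{-1/2}=\exp\big(t\varrho+t^2/2+o(\kappa^2)\big).$$

Let $\vartheta=2/(2+\sqrt{2\alpha})$, and output the pairs $\{i,j\}$ with $\sum_ly_{li}y_{lj}\ge\vartheta\kappa M$. By Chernoff bounds, the expected number of errors is at most
$$m^{2-\lambda\vartheta^2/2+o(1)}+m^{\alpha-\lambda(1-\vartheta)^2/2+o(1)}.$$
Both exponents are negative when $\lambda>(2+\sqrt{2\alpha})^2$. The column sums give $E_2$ in the same way. ∎
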